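# Binary Local Optimization in Polynomial Time via High-Gain Hopfield Network Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the time that the classical continuous Hopfield Neural Network (HNN) needs to reach a binary decision. For every binary program with integer costs, we show that a randomly initialized HNN settles at a one-flip local minimizer with probability at least $1-e^{-n}$. The settling time and the required gain are polynomial in the number $n$ of variables and the range of the cost. No injected noise, Hessian information or nondegeneracy of equilibria is used. For quadratic costs, a polynomial bound also holds for Hopfield's original network without self-connections. We then determine how much gain is needed. For self-excited networks with bounded degrees and weights, a gain of order $n$ gives settling time $O(n)$. An explicit chain of saddle points forces superlinear time at gain $o(n)$ and exponential time at constant gain. On the same chain, a diagonal Newton-like weighting takes exponential time at gains where the unweighted network takes linear time.

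## 1. Introduction

Resource allocation with on/off devices, graph partitioning and many scheduling tasks are binary programs. Hopfield and Tank [1,2] proposed to solve such programs by letting a network of sigmoidal units descend an energy function until every unit saturates. The method is parallel, and each unit needs only the states of the units with which it interacts. Its usefulness depends on how long saturation takes.

For the discrete network with integer data the answer is elementary, because each flip lowers the cost by at least one. The continuous network can linger near saddle points while losing almost no energy, and its theory has been asymptotic. Vidyasagar [3] studied convergence to local minimizers at high gain from almost every initial condition. Kleinberg, Piliouras and Tardos [4] obtained related results for replicator dynamics. Banerjee, Mahapatra and Chaudhury [5] recently gave relaxations whose local minimizers are exactly the one-flip local minimizers. The known quantitative results are discouraging. Šíma and Orponen [6] constructed exponentially long transients in continuous symmetric networks. Du et al. [7] showed that randomly initialized gradient descent can need exponential time to pass a sequence of saddles. Anagnostides et al. [8] proved exponential lower bounds for follow-the-regularized-leader, whose entropic version is a discrete-time HNN without leak.

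The usual remedies are injected noise [9] and curvature information [10]. Anderson and Martínez [11] brought the second remedy to binary resource allocation. They observed slowdowns of the HNN and attributed them to saddle points. They proposed a Newton-like weighting, combined with concave local costs, a random initial condition and deterministic annealing. Their convergence statements carry no time bound, and they left a fuller analysis of annealing open.

We show that concave local costs, a random initial condition and annealing already suffice. First, we prove a polynomial settling time for the unweighted HNN with self-excitation, for costs of any degree and for fixed or annealed gain (Theorems 1 and 2). Second, we remove the self-excitation for quadratic costs (Theorem 3). To our knowledge, these are the first polynomial bounds for the noise-free continuous HNN on general binary programs. Third, we show that the gain in Theorem 1 has the right order for linear-time settling of sparse networks (Theorem 4). We also show that diagonal Newton-like weighting, and one of the two annealing rules of [11], can be exponentially slow (Theorem 5).

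The upper bounds rest on the evolution of phase-space volume. Volume has been used qualitatively to prove almost global convergence [12] and to exclude mixed attractors in games [13,14]. Here it bounds the total time spent near all saddles together. The two-trajectory comparison in Section 5 adapts an idea of Jin et al. [9] and combines it with logarithmic convexity [15]. The lower bounds realize the delay mechanisms of [7] and [8] within one Hopfield network with bounded weights.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the usual vector norms, $e_i$ for the canonical basis vectors, and $\operatorname{vol}$ for Lebesgue measure. A *vertex* is a point of $\{0,1\}^n$. The logistic function $g(z)=1/(1+e^{-z})$ acts elementwise on vectors. It satisfies

$$g'=g(1-g)\le\min\{1/4,\,e^{-|z|}\},\qquad |g''|\le g',\qquad g'(z+q)\le e^{|q|}g'(z).$$

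We use Liouville's formula. If $X(t,z)$ is $C^1$ in $z$ and piecewise continuous in $t$, then the flow $\Phi_t$ of $\dot z=X(t,z)$ is a diffeomorphism onto its image, and

$$\det D\Phi_t(z)=\exp\int_0^t \operatorname{div}X(s,\Phi_s(z))\,ds .$$

## 3. Problem Statement

We wish to minimize a cost $F:\{0,1\}^n\to\mathbb R$. A *one-flip local minimizer* is a vertex whose cost cannot be lowered by changing one coordinate. The resource allocation problem of [11] is the case

$$F(x)=c^\top x+\tfrac{\gamma}{2}(p^\top x-P_{\rm r})^2. \tag{1}$$

The network runs on a $C^2$ function $f:[0,1]^n\to\mathbb R$ that encodes $F$. Fix constants $L,M,\Delta\ge1$ such that, on the cube and for all $i$,

$$|\partial_if|\le L,\qquad \sum_j|\partial_{ij}f|\le M,\qquad \max f-\min f\le\Delta .$$

With temperature $T$ and time constant $\tau$, the HNN is $\dot u=-u/\tau-\nabla f(x)$, $x=g(u/T)$. Setting $z=u/T$ and measuring time in units of $\tau$ gives

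$$\dot z=-z-\beta\,\nabla f(x),\qquad x=g(z), \tag{2}$$

where $\beta=\tau/T$ is the *gain*. We allow $T$ to be lowered during the run, with $x$ kept continuous. Thus $\beta(t)$ is positive, nondecreasing and piecewise continuous. Unless a schedule is mentioned, it is constant.

**Assumption 1 (Random Start).** The state $z(0)$ has a density that is bounded by $(2\rho)^{-n}$ and supported in $\{\|z\|_\infty\le\beta(0)L\}$.

This forces $\rho\le\beta(0)L$. An example is the uniform law on a cube of radius $\rho$. Our time bounds depend on $\rho$ only logarithmically.

**Assumption 2 (Self-Excitation).** For some $a\in[0,1]$, we have $\partial_{ii}f\le-a$ on the cube for all $i$.

Hopfield's original network has $a=0$. The concave local costs of [11] give $a>0$.

**Assumption 3 (No Ties).** At every vertex $v$, we have $|\partial_if(v)|\ge1$ for all $i$.

Corollary 1 shows that every integer cost has an encoding with these properties. A vertex $v$ is *stable* if $(1-2v_i)\partial_if(v)>0$ for all $i$, and *unstable* otherwise. Set

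$$r=\frac1{4M},\qquad t_{\rm c}=16M\Delta\log(2L+1).$$

The *corner* of $v$ is the set $\{\|x-v\|_\infty\le r\}$. Unit $i$ is *undecided* if $r<x_i<1-r$, in which case

$$g'(z_i)\ge \frac1{6M},\qquad |z_i|\le\log(4M)<2M. \tag{3}$$

Every state either lies in a corner or has an undecided unit.

**Definition 1 (Settling Time).** The settling time $t_{\rm s}$ is the infimum of the times after which $x(t)$ remains forever in the corner of one stable vertex.

Our aim is to bound $t_{\rm s}$. The vector field in (2) has Lipschitz constant at most $1+\beta M/4$. Polynomial bounds on both $\beta$ and $t_{\rm s}$ therefore cannot come from a mere rescaling of time.

## 4. Networks with Self-Excitation

We treat the time spent inside and outside the corners separately. The first is controlled by energy. All proofs are collected in the Appendix.

**Lemma 1 (Time in Corners).** *Let Assumption 3 hold, let $\|z(0)\|_\infty\le\beta(0)L$, and let $\beta(t_*)\ge\max\{n,4M\}$. After time $t_*$, the corner of each stable vertex is forward invariant, and the total time spent in corners of unstable vertices is at most $t_{\rm c}$.*

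Energy cannot control the time spent outside the corners, where the saddle points lie. We use instead the divergence of (2):

$$-n-\beta\sum_i\partial_{ii}f(x)\,g'(z_i)\ \ge\ -n+a\beta\sum_ig'(z_i). \tag{4}$$

The leak contracts volume at rate $n$, whatever the gain. A single undecided unit expands it at rate at least $a\beta/(6M)$. The state space is bounded, so expansion cannot last long.

**Lemma 2 (Volume Budget).** *Under Assumptions 1 and 2, the quantity $Q(t)=\int_0^t\beta\sum_ig'(z_i)\,ds$ satisfies*

$$\mathbb E\,e^{aQ(t)}\le e^{nt}\big(\beta(t)L/\rho\big)^n .$$

Together, the two lemmas give the first main result.

**Theorem 1 (Polynomial Settling Time).** *Let Assumptions 1–3 hold with $a>0$. Suppose that $\beta(t)\le\beta(0)e^{\nu t}$ for some $\nu\ge0$, and that*

$$\beta(t_*)\ge 12(1+\nu)\,nM/a .$$

*Then, for every $s\ge0$,*

$$\mathbb P\Big[t_{\rm s}>2t_*+32M\Delta\log(2L+1)+\log\frac{\beta(0)L}{\rho}+s\Big]\le e^{-ns}.$$

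A fixed gain corresponds to $\nu=t_*=0$. Dividing $T$ by a fixed factor at regular intervals, as in [11, Algorithm 1], makes $t_*$ logarithmic in $nM/a$.

**Corollary 1 (Integer Programs).** *Let $F$ be integer valued with $\max F-\min F\le B$, where $B\ge1$. Let $\bar F$ be its multilinear extension, and set*

$$f(x)=2\bar F(x)+\sum_ix_i(1-x_i).$$

*The stable vertices are exactly the one-flip local minimizers of $F$. Under Assumption 1, for any gain $\beta\ge48n^2B$, with probability at least $1-e^{-n}$,*

$$t_{\rm s}=O\big(nB(n+B)\log(2B)+\log(2+\beta/\rho)\big).$$

The equivalence of minimizers is of the type studied in [5]; the time bound is new. The corollary covers (1) when $c,p,P_{\rm r}$ and $\gamma/2$ are integers. Polynomial dependence on $\log B$ should not be expected, since one-flip local optimization with weights written in binary is PLS-complete [16].

For real data with ties or near-ties, an approximate statement holds without Assumption 3.

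**Theorem 2 (Arbitrary Real Data).** *Let Assumptions 1 and 2 hold with $a>0$. Let $0<\epsilon\le1$ and $\beta\ge96nM/(a\epsilon)$. With probability at least $1-e^{-n}$, within time*

$$O\Big(\frac{n\Delta M^2}{a\epsilon^2}\log^2\big(1+\tfrac{2L}{\epsilon}\big)+\log\frac{\beta L}{\rho}\Big)$$

*the trajectory reaches a point with $\|x-v\|_\infty\le\epsilon/(4M)$, where $v$ is a vertex satisfying $(1-2v_i)\partial_if(v)\ge-\epsilon$ for all $i$.*

## 5. Quadratic Networks without Self-Excitation

For a multilinear cost, the divergence of (2) is exactly $-n$ and volume never expands. The contraction rate is still independent of the gain, whereas saddles repel at a rate proportional to the gain. We exploit this difference.

In this section $f$ is quadratic with Hessian $-W$, and each row of $W$ has at most $d\ge1$ nonzero entries. Assumption 2 with $a=0$ says only that $W_{ii}\ge0$. Define

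$$\lambda=\frac1{24dM},\qquad K_0=\Big(\frac{M}{2\lambda}\Big)^2,\qquad \varepsilon=\frac{\lambda}{12MK_0},\qquad S=\varepsilon\sqrt\beta,\qquad h=\frac S\beta .$$

A state with $\|z\|_\infty\le\beta L$ is *stalled* if it has an undecided unit and its trajectory satisfies $\int_0^h\|\dot x\|\,dt\le\varepsilon$.

**Lemma 3 (Stalled States Are Rare).** *Let Assumptions 2 and 3 hold, and let $\lambda S\ge4nM$. The set $\mathcal S$ of stalled states satisfies*

$$\operatorname{vol}\mathcal S\le(2\beta L)^ne^{-\lambda S/2}.$$

**Theorem 3 (Settling of the Original Hopfield Network).** *Let $f$ be quadratic and let Assumptions 1–3 hold, with $a=0$ allowed. For every fixed gain,*

$$\mathbb P[t_{\rm s}>2t_{\rm c}]\le\Big(\frac{\beta L}{\rho}\Big)^n\exp\Big(2nt_{\rm c}-\frac{\sqrt\beta}{2\cdot10^6\,d^4M^7}\Big).$$

The right side is below $e^{-n}$ once $\beta$ exceeds a polynomial in $n,M,\Delta,\log L$ and $\log(2+1/\rho)$.

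For an integer-valued quadratic $F$, the theorem applies to $f=2\bar F+\sum_ix_i$. The partial derivatives of this function at vertices are odd integers, and its stable vertices are one-flip local minimizers of $F$. For multilinear $f$, equation (2) is also the smooth Q-learning dynamics [17] of a potential game with two actions per player. Theorem 3 thus bounds the time to reach a pure Nash equilibrium in such games when interactions are pairwise and there are no ties.

**Remark 1 (Degree Three Needs Self-Excitation).** Take $f=\prod_{i=1}^3(2x_i-1)$. It satisfies Assumption 3 and Assumption 2 with $a=0$, and $|\partial_if|\le\|z\|_\infty^2/2$. Every trajectory with $\|z(0)\|_\infty\le1/\beta$ converges to the center of the cube. Choosing $\rho=1/\beta$ shows that Theorem 3 does not extend to cubic costs.

## 6. Lower Bounds

### 6.1 A Chain of Saddle Points

Let $n$ be even and group the units into pairs $(x_k,x_k')$, $k=1,\dots,n/2$. Write $s_k=x_k+x_k'$, with $s_0=1$ and $s_{n/2+1}=0$. For $a\in[0,1]$, define

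$$f=\sum_{k=1}^{n/2}\Big[512\,x_kx_k'+2s_k-4s_{k-1}s_k+\frac a2\big(x_k(1-x_k)+x_k'(1-x_k')\big)\Big]. \tag{5}$$

Then

$$\frac{\partial f}{\partial x_k}=512x_k'+2-4(s_{k-1}+s_{k+1})+a\big(\tfrac12-x_k\big), \tag{6}$$

and symmetrically for $x_k'$. At a vertex, (6) is within $1/2$ of an integer congruent to $2$ modulo $4$. Hence Assumptions 2 and 3 hold, with $L=M=529$, $\Delta=529n$ and $d=6$.

By (6), a vertex is unstable if some $s_k=2$, or if $s_{k-1}\ge1$ and $s_k=0$ for some $k\le n/2$. Every stable vertex therefore has exactly one unit on in each pair. In particular, the network has not settled while both units of the last pair are near zero.

At a fixed gain, the pairs break their symmetry one after another. While a pair waits, the leak shrinks its asymmetry like $e^{-t}$. A pair released at time $t$ then needs time of order $t/\beta$ to leave its saddle, and these delays compound.

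**Theorem 4 (Delay by Saddle Points).** *Let $c=1/1100$. There is an absolute constant $\rho_0>0$ with the following property. For the cost (5) and any fixed gain $50\le\beta\le e^{cn}$, every solution of (2) with $\|z(0)\|_\infty\le\rho_0$ has*

$$t_{\rm s}\ge\beta\big(e^{cn/\beta}-1\big).$$

Theorems 1 and 4 immediately give the following.

**Corollary 2 (Gain Threshold).** *Consider all costs that satisfy Assumptions 2 and 3 with $a=1$, $L=M=529$ and $\Delta=529n$. Let $z(0)$ be uniform on $[-\rho_0,\rho_0]^n$, and let $50\le\beta\le e^{cn}$. The worst-case median settling time is*

- *$\Theta(n)$ if $\beta\ge6348\,n$;*
- *superlinear if $\beta=o(n)$;*
- *superpolynomial if $\beta=o(n/\log n)$;*
- *$e^{\Omega(n)}$ if $\beta$ is bounded.*

Thus saddle points can slow the HNN exponentially, as suspected in [11], and raising the gain removes the delay.

### 6.2 Newton-like Weighting and the Choice of Annealing Rule

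Two variants proposed in [11] take the form

$$\dot z_i=-\omega(z_i)\big(\mu(t)z_i+\beta\,\partial_if(x)\big),\qquad \beta\text{ constant}. \tag{7}$$

The first is the weighting used in their distributed algorithm. It divides each coordinate by the absolute value of the corresponding diagonal entry of the energy Hessian, truncated from below at $m\in(0,1]$. For the cost (5), this gives

$$\mu\equiv1,\qquad \omega(z)=1\Big/\max\Big\{\Big|\frac1{\beta g'(z)}-a\Big|,\ m\Big\}. \tag{8}$$

The second anneals by increasing $\tau$ instead of lowering $T$. With time in units of $\tau(0)$, it has $\omega\equiv1$, $\beta=\tau(0)/T$ and $\mu(t)=\tau(0)/\tau(t)\in(0,1]$. A geometric schedule makes $\Lambda=\int_0^\infty\mu\,dt$ finite.

**Theorem 5 (Two Exponentially Slow Variants).** *Consider (7) for the cost (5), with $\beta\ge50$ and $\|z(0)\|_\infty\le\rho_0$. The constant $\rho_0>0$ depends only on $m$ in (i) and is absolute in (ii).*

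*(i) Under the weighting (8), if $n\le\beta\le e^{cn}$, then $t_{\rm s}\ge e^{cn}$.*

*(ii) Under annealing by $\tau$, we have $t_{\rm s}\ge\beta^{-1}\big(1+e^{-\Lambda}/32\big)^{n/2-1}$.*

For comparison, take $a=1$ and a uniform start in the same cube. By Theorem 1, the unweighted HNN settles in time $O(n)$ with high probability when $6348n\le\beta\le e^{cn}$. It also does so under any fixed geometric schedule for $T$. The two annealing rules produce the same sequence of energy functions, yet their running times differ exponentially. Theorem 5 makes no claim about the full-Hessian algorithm of [11] or about the special cost (1).

## 7. Conclusion

At polynomially large gain, one random initial condition is enough for the classical HNN to pass all saddle points and settle at a binary local minimizer. The time needed is polynomial in the problem size and the range of the cost. For sparse self-excited networks, a gain of order $n$ is both sufficient and necessary for linear-time settling.

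Two gaps remain. For polynomial rather than linear time, the threshold is located only between $n/\log n$ and $n$. For sparse networks without self-excitation, Theorem 3 uses a gain of order $n^4$, while our lower bound for linear time is of order $n$. We have not optimized numerical constants.

## Appendix

### Proofs of Lemmas, Theorems, and Corollaries

We first record two facts. If $\|z(0)\|_\infty\le\beta(0)L$, variation of constants in (2) gives

$$\|z(t)\|_\infty\le\beta(t)L. \tag{9}$$

Next, let $\phi(x)=x\log x+(1-x)\log(1-x)+\log2$, which takes values in $[0,\log 2]$. The energy is $E=f+\beta^{-1}\sum_i\phi(x_i)$. At fixed gain it decreases at the rate

$$\Gamma=-\sum_i\Big(\partial_if+\frac{z_i}\beta\Big)\dot x_i=\sum_i\frac{\dot x_i^2}{\beta g'(z_i)},$$

and increasing $\beta$ can only lower it further. Hence

$$\int_{t_*}^\infty\Gamma\,dt\le2\Delta\qquad\text{whenever }\beta(t_*)\ge n. \tag{10}$$

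**Proof of Lemma 1.** Consider the corner of a vertex $v$ at times after $t_*$. Reflecting coordinates, we may assume $v=0$. As long as $\|x\|_\infty\le2r$, each $\partial_kf(x)$ is within $2rM=1/2$ of $\partial_kf(0)$. It therefore has the same sign as $\partial_kf(0)$ and magnitude at least $1/2$.

In this region, if $\partial_kf(0)>0$, then at $x_k=r$ we have $\dot z_k\le\log(4M)-\beta/2<0$. Such a coordinate cannot rise above $r$. This proves invariance when $v$ is stable.

Now suppose that $v$ is unstable and that $x(s)$ lies in its corner. Choose $i$ with $\partial_if(0)<0$. While $\|x\|_\infty\le2r$, we have $\dot z_i\ge-z_i+\beta(s)/2$, so (9) gives

$$z_i(t)\ge\beta(s)\big(\tfrac12-(L+\tfrac12)e^{-(t-s)}\big).$$

Since $2r\le1/2$, there is a first time $s'\le s+\log(2L+1)$ at which some $x_j$ equals $2r$. Necessarily $\partial_jf(0)<0$. On $[s,s']$ we have $z_j\le0$, so $\partial_jf+z_j/\beta\le-1/2$, and $x_j$ increases by at least $r$. All terms of $\Gamma$ are nonnegative, so $\int_s^{s'}\Gamma\,dt\ge r/2=1/(8M)$.

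Start a new interval at the first time after $s'$ at which $x$ lies in the corner of an unstable vertex, and repeat. These intervals cover all the time in question. By (10), there are at most $16M\Delta$ of them. ∎

**Proof of Lemma 2.** Liouville's formula and (4) give $\det D\Phi_t\ge e^{-nt+aQ(t)}$. Let $\mathcal B=\{\|z\|_\infty\le\beta(0)L\}$. By a change of variables and (9),

$$\mathbb E\det D\Phi_t(z(0))\le(2\rho)^{-n}\operatorname{vol}\Phi_t(\mathcal B)\le(\beta(t)L/\rho)^n. \qquad ∎$$

**Proof of Theorem 1.** Put $\ell=\log(\beta(0)L/\rho)\ge0$ and $t=2(t_*+t_{\rm c})+\ell+s$. Suppose $t_{\rm s}>t$. By Lemma 1, some unit is undecided on a subset of $[t_*,t]$ of measure at least $t-t_*-t_{\rm c}$. By (3) and the hypothesis on $\beta(t_*)$,

$$aQ(t)\ge2(1+\nu)n(t-t_*-t_{\rm c}).$$

Lemma 2 and Markov's inequality bound the probability of this event by

$$\exp\big(n\ell+(1+\nu)nt-2(1+\nu)n(t-t_*-t_{\rm c})\big)=e^{n\ell-(1+\nu)n(\ell+s)}\le e^{-ns}. \qquad ∎$$

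**Proof of Corollary 1.** Let $v^i$ be $v$ with coordinate $i$ flipped. Then

$$(1-2v_i)\partial_if(v)=2\big(F(v^i)-F(v)\big)+1 .$$

This is an odd integer, and it is positive exactly when $F(v^i)\ge F(v)$. Moreover, $\partial_{ii}f=-2$, $|\partial_i\bar F|\le B$ and $|\partial_{ij}\bar F|\le2B$. Apply Theorem 1 with $a=s=1$, $L=2B+1$, $M=4nB$ and $\Delta=2B+n$. ∎

**Proof of Theorem 2.** Put $\theta=\log(1+2L/\epsilon)$. Let $J$ be the least integer such that

$$J\ge1536\,n\Delta M^2\theta/(a\epsilon^2)\qquad\text{and}\qquad t:=J\theta\ge\log(\beta L/\rho).$$

By Lemma 2, $Q(t)\le3nt/a$ with probability at least $1-e^{-nt}\ge1-e^{-n}$. On this event, the Cauchy–Schwarz inequality and (10) give

$$\int_0^t\|\dot x\|_1\,ds\le\sqrt{2\Delta Q(t)}\le\sqrt{6n\Delta t/a}.$$

Divide $[0,t]$ into $J$ windows of duration $\theta$. Fewer than half of them carry path length greater than $\sqrt{24n\Delta\theta/(aJ)}$, a number that is at most $\epsilon/(8M)$. On fewer than half of them, $Q$ increases by more than $6n\theta/a$. Choose a window with neither property.

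At some time in this window, $\sum_ig'(z_i)\le6n/(a\beta)\le\epsilon/(16M)$. Since $\min\{x_i,1-x_i\}\le2g'(z_i)$, at that time $\|x-v\|_\infty\le\epsilon/(8M)$ for a vertex $v$. Hence $\|x-v\|_\infty\le\epsilon/(4M)$ throughout the window.

Suppose $v_i=0$ and $\partial_if(v)<-\epsilon$. Then $\dot z_i\ge-z_i+\beta\epsilon/2$ on the window. By (9), $z_i\ge0$ at its end, which contradicts $x_i\le1/4$. The case $v_i=1$ is symmetric. ∎

**Proof of Lemma 3.** The hypothesis gives $\beta=S^2/\varepsilon^2\ge S\ge96nM$ and $\beta\lambda\ge2$. Also $\varepsilon\le r/2$, and the symmetric matrix $W$ has operator norm at most $M$.

*Step 1: every stalled state has a strong coupling between undecided units.* Let unit $i$ be undecided at a stalled state. On $[0,h]$ we have $|z_i|\le\log(8M)\le3M$, and $\partial_if$ changes by at most $M\varepsilon\le1/8$.

If $|\partial_if(x(0))|\ge1/2$, then $\dot z_i$ has constant sign and $|\dot z_i|\ge3\beta/8-3M\ge\beta/4$. Then $z_i$ moves by at least $S/4>6M$, which is impossible. So $|\partial_if(x(0))|<1/2$.

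Let $v$ be a vertex nearest to $x(0)$. Assumption 3 gives

$$\frac12<\sum_j|W_{ij}|\,|x_j(0)-v_j|\le\frac14+\frac12\sum_{j\text{ undecided}}|W_{ij}| .$$

Thus some undecided $j$, possibly equal to $i$, has $|W_{ij}|\ge1/(2d)$.

For each $(i,j)$ with $|W_{ij}|\ge1/(2d)$, let $\mathcal S_{ij}$ be the set of stalled states at which $i$ and $j$ are undecided. These sets cover $\mathcal S$. Put $w=e_i+\operatorname{sign}(W_{ij})e_j$ if $j\ne i$, and $w=e_i$ if $j=i$.

*Step 2: nearby trajectories separate.* Suppose that $z(0)$ and $\tilde z(0)=z(0)+sw$ both lie in $\mathcal S_{ij}$, with $0<s\le\varepsilon$. We claim that

$$s\le3Me^{-\lambda S/2}. \tag{11}$$

Let $\delta=\tilde z-z$, which never vanishes. Write $\xi=\tilde x-x=D\delta$, where $D$ is diagonal with entries

$$D_k=\int_0^1g'(z_k+q\delta_k)\,dq\in(0,1/4].$$

Then $\dot\delta=-\delta+\beta W\xi$. Define

$$N=\delta^\top D\delta,\qquad R=\frac{\xi^\top W\xi}N,\qquad K=\frac{\|\delta\|^2}N,\qquad \psi=\max_k|\dot D_k| .$$

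At time zero, (3) gives $D_i,D_j\ge1/(6M)$. Using $W_{ii},W_{jj}\ge0$, we obtain

$$R(0)\ge|W_{ij}|\min\{D_i,D_j\}\ge2\lambda,\qquad K(0)\le6M\le K_0,\qquad N(0)\ge\frac{s^2}{6M}.$$

Differentiation gives

$$\frac{\dot N}N=-2+2\beta R+\frac{\delta^\top\dot D\delta}N, \tag{12}$$

$$\dot R=2\beta\Big(\frac{(W\xi)^\top D\,W\xi}N-R^2\Big)+\frac{2\xi^\top W\dot D\delta-R\,\delta^\top\dot D\delta}N .$$

Since $\xi^\top W\xi=\delta^\top D\,W\xi$, the term in large parentheses is nonnegative by the Cauchy–Schwarz inequality for the inner product defined by $D$. We also have $\|\xi\|\le\|\delta\|/4$, $\|\xi\|^2\le N/4$ and $|R|\le M/4$. It follows that

$$\dot R\ge-MK\psi,\qquad \frac{\dot K}K\le\beta\big(MK^{-1/2}-2R\big)+K\psi . \tag{13}$$

Consider the maximal initial subinterval of $[0,h]$ on which $R\ge\lambda$, $K\le2K_0$ and $\|\delta\|\le1$. On it, the properties of $g$ in Section 2 give

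$$|\dot D_k|\le\int_0^1g'(z_k+q\delta_k)\big((1-q)|\dot z_k|+q|\dot{\tilde z}_k|\big)\,dq\le\frac e2\big(|\dot x_k|+|\dot{\tilde x}_k|\big).$$

Both initial states are stalled, so $\int\psi\,dt\le3\varepsilon$ and $\|\xi\|\le3\varepsilon$ there. Each of the three defining inequalities now holds strictly:

- By (13), $R\ge2\lambda-6MK_0\varepsilon=3\lambda/2$.
- The term $MK^{-1/2}-2R$ is nonpositive whenever $K\ge K_0$. Hence $K\le K_0e^{6K_0\varepsilon}<2K_0$.
- Since $\|\delta\|^2=K\delta^\top\xi$, we have $\|\delta\|\le K\|\xi\|\le6K_0\varepsilon<1$.

The subinterval is therefore all of $[0,h]$. Integrating (12),

$$\log\frac{N(h)}{N(0)}\ge2(\beta\lambda-1)h-6K_0\varepsilon\ge\lambda S-1 .$$

As $N(h)\le1/4$, we get $s^2\le(3e/2)Me^{-\lambda S}$, which implies (11).

*Step 3: integration along lines.* Parametrize a line in direction $w$ by $z_i$. By (3), its intersection with $\mathcal S_{ij}$ lies in a parameter interval of length $4M$. Cover that interval by at most $5M/\varepsilon$ intervals of length $\varepsilon$. Applying (11) in each shows that the intersection has measure at most $15M^2\varepsilon^{-1}e^{-\lambda S/2}$.

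If $j\ne i$, replace the coordinate $z_j$ by $z_j-\operatorname{sign}(W_{ij})z_i$. This preserves volume, and on $\mathcal S_{ij}$ the new coordinate ranges over an interval of length at most $8M\le2\beta L$. In either case, Fubini's theorem gives

$$\operatorname{vol}\mathcal S_{ij}\le(2\beta L)^{n-1}\,15M^2\varepsilon^{-1}e^{-\lambda S/2}.$$

There are at most $n^2$ such sets, and $15n^2M^2/\varepsilon\le S^2/\varepsilon^2=\beta$. ∎

**Proof of Theorem 3.** The definitions give $\lambda S/2=\sqrt\beta/(1990656\,d^4M^7)$. We may assume $\lambda S/2\ge2nt_{\rm c}$, since otherwise the asserted bound exceeds one. Lemma 3 then applies, and so does Lemma 1 with $t_*=0$.

Suppose that $z(t)$ has an undecided unit but is not stalled. Since $\Gamma\ge4\|\dot x\|^2/\beta$, the Cauchy–Schwarz inequality gives $\int_t^{t+h}\Gamma\,ds\ge4\varepsilon^2/S$. By (10), $\int_0^\infty\!\int_t^{t+h}\Gamma\,ds\,dt\le2\Delta h$. The set of such times therefore has measure at most $\Delta hS/(2\varepsilon^2)=\Delta/2$.

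If $t_{\rm s}>2t_{\rm c}$, Lemma 1 now shows that the trajectory spends time at least $t_{\rm c}-\Delta/2\ge1$ in $\mathcal S$ during $[0,2t_{\rm c}]$. By (4) and Liouville's formula, the density of $z(t)$ is at most $(2\rho)^{-n}e^{nt}$. Markov's inequality and Lemma 3 give

$$\mathbb P[t_{\rm s}>2t_{\rm c}]\le\int_0^{2t_{\rm c}}\mathbb P[z(t)\in\mathcal S]\,dt\le(\beta L/\rho)^ne^{2nt_{\rm c}-\lambda S/2}. \qquad ∎$$

For the lower bounds, put $\zeta=-\log15$. Call pair $k$ *low* if $z_k,z_k'\le\zeta$, that is, if $x_k,x_k'\le1/16$. Call it *balanced* if $|z_k-z_k'|\le\log2$. Since $(\log g)'\le1$, the outputs of a balanced pair are within a factor of two of each other. Equation (6) gives three facts, valid for either unit of a pair:

- **(F1)** Always, $\partial f/\partial x_k\ge-15$.
- **(F2)** If pair $k$ is balanced and $x_k\ge1/16$, then $\partial f/\partial x_k\ge1$.
- **(F3)** If $k\ge2$, and pair $k$ and its neighboring pairs are low, then $\partial f/\partial x_k\ge1$.

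**Lemma 4 (Initial Phase).** *Consider (7) for the cost (5), with $\beta\ge50$ and $0\le\mu\le1$. Let $\omega$ be given by (8), or let $\omega\equiv1$ and $m=1$. A low pair stays low as long as it is balanced. Moreover, let $\eta=e^{-1540}$. There is $\rho_0=\rho_0(m)\in(0,1]$ such that, if $\|z(0)\|_\infty\le\rho_0$, then on $[8/\beta,9/\beta]$ every pair is low and satisfies $|z_k-z_k'|\le\eta$.*

**Proof.** On $[\zeta,1]$ we have $\beta g'\ge1$, so $\omega\ge1$. By (F2), a unit of a balanced pair with $z_i\in[\zeta,1]$ has $\dot z_i\le-(\beta-3)\le-\beta/2$. This proves the first assertion. It also shows that a pair that starts with $z_k,z_k'\le1$ and remains balanced is low by time $8/\beta$.

Since $\omega\le1/m$, we have $\|z\|_\infty\le1+9L/m$ on $[0,9/\beta]$. On this box, the vector field has Lipschitz constant at most $C\beta$ in the norm $\|\cdot\|_\infty$, where $C$ depends only on $m$. The vector field commutes with exchanging the two units of every pair. Grönwall's inequality, applied to the trajectory and its exchanged copy, gives $|z_k-z_k'|\le2\rho_0e^{9C}$ on $[0,9/\beta]$. Take $\rho_0=\eta e^{-9C}/2$. ∎

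In the remaining proofs we move the time origin to $8/\beta$. Starting from $t_1=1/\beta$, we construct increasing times $t_k$ such that

$$\text{all pairs }j\ge k\text{ are low on }[0,t_k]. \tag{14}$$

Lemma 4 gives the case $k=1$. For any $k\le n/2$, statement (14) implies $t_{\rm s}\ge t_k$.

**Proof of Theorem 4.** Define

$$t_k'=t_k+\frac{1-e^{-t_k}}{16},\qquad t_{k+1}=t_k'+\frac{t_k}{260\beta}.$$

Assume (14) and fix $j\ge k+1$. By (F3), both units of pair $j$ satisfy $z(t)\le-\beta(1-e^{-t})$ on $[0,t_k]$. Afterwards, (F1) gives $\dot z\le-z+15\beta$. The comparison solution starting at $-\beta(1-e^{-t_k})$ has slope at most $16\beta$. Hence $z(t)\le-16\beta(t_k'-t)$ on $[t_k,t_k']$.

Let $D_j$ be the secant slope of $g$ between $z_j$ and $z_j'$. It is at most $\min\{1/4,e^{\max(z_j,z_j')}\}$. Since $1-e^{-t}\ge\min\{t,1\}/2$, the bounds above give

$$\beta\int_0^tD_j\,ds\le3+\beta e^{-\beta/2}t\qquad\text{for }t\le t_k'.$$

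By (6), the difference $y=z_j-z_j'$ obeys

$$\dot y=\big(-1+(512+a)\beta D_j\big)y .$$

As $513\beta e^{-\beta/2}\le1/2$, we obtain $|y(t)|\le\eta e^{1539-t/2}$ on $[0,t_k']$. On $[t_k',t_{k+1}]$ the growth rate of $|y|$ is at most $130\beta$, which contributes a factor of at most $e^{t_k/2}$. Thus $|y|\le e^{-1}<\log2$ on $[0,t_{k+1}]$. Pair $j$ stays balanced, and by Lemma 4 it stays low. This proves (14) for $k+1$.

While $t_k\le1$, we have $t_{k+1}\ge(33/32)t_k$. Hence $t_{k_0}\ge1$ for some $k_0\le34\log\beta\le n/4$. For $k\ge k_0$,

$$t_{k+1}+\beta\ge(t_k+\beta)\Big(1+\frac1{260\beta}\Big)\ge(t_k+\beta)\,e^{1/(261\beta)}.$$

At least $n/4$ such steps occur before $k=n/2$, so $t_{n/2}\ge\beta(e^{n/(1044\beta)}-1)$. ∎

**Proof of Theorem 5.** (i) For each unit define $\Psi=\int_{z_i}^{\zeta}dq/\omega(q)$. Then $z_i\le\zeta$ exactly when $\Psi\ge0$, and $\dot\Psi=z_i+\beta\partial_if$. Let $\Psi_*$ be the value of $\Psi$ at $z_i=-\beta/2$. Since $1/\omega(q)\ge e^{|q|}/\beta-1$, we have $\Psi_*\ge e^{\beta/2-1}/\beta-1$.

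Whenever $\Psi\le\Psi_*$, fact (F1) gives $\dot\Psi\ge-16\beta$. If the hypotheses of (F3) also hold, then $\dot\Psi\ge\beta/2$.

Assume (14) and $\beta t_k/2\le\Psi_*$. Every unit in a pair $j\ge k+1$ then has $\Psi(t_k)\ge\beta t_k/2$. It keeps $\Psi\ge0$ for a further time $t_k/32$, so (14) holds with $t_{k+1}=(33/32)t_k$. Iterating until $k=n/2$ or $\beta t_k/2>\Psi_*$ gives

$$t_{\rm s}\ge\min\Big\{\frac{(33/32)^{n/2-1}}\beta,\ \frac{2\Psi_*}\beta\Big\}.$$

For $\max\{n,50\}\le\beta\le e^{cn}$, both terms are at least $e^{cn}$.

(ii) Use instead $\Psi=(\zeta-z_i)\exp\int_0^t\mu\,ds$, for which

$$\dot\Psi=(\mu\zeta+\beta\partial_if)\exp\int_0^t\mu\,ds .$$

By (F1), $\dot\Psi\ge-16\beta e^\Lambda$ always. Under the hypotheses of (F3), $\dot\Psi\ge\beta/2$. The same induction gives (14) with $t_{k+1}=(1+e^{-\Lambda}/32)t_k$. ∎
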